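# Untamable Trade-offs: Provable Limits of Skipping in Tree Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Serving systems save computation by arranging models in a cascade and consulting only a few of them per query. For Markovian losses, T-Tamer (Yang et al., 2025a) gives optimal polynomial-time policies in two settings: the cascade branches as a tree, or it is a line whose models may be skipped.

We show that branching and skipping cannot be combined, even approximately. With order-preserving skips on an $n$-node tree of height two, approximating the optimal trade-off within $2^{\mathrm{poly}(n)}$ is PSPACE-hard. Our main result is that the difficulty persists when skipped models may be revisited at will. Unless 3SAT has subexponential algorithms, the best polynomial-time ratio is then $n^{\Theta(1)}$. In other words, Pandora's Box with an explicitly given Markov tree of losses is hard to approximate within a polynomial factor.

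Polynomial hardness also holds with unit costs on a backbone with one exit per layer, and on a line with skips when the Markov chain is hidden behind the losses.

## 1 Introduction

A cascade lets an inference platform decide, query by query, how much computation to buy. Each consultation supplies a candidate answer, together with evidence about the models not yet consulted. A good policy weighs both benefits against latency.

Yang et al. (2025a) formalize this task as Markovian costly exploration. Starting from the directed line, they extend their optimal policy in two directions. Their Theorem 5.1 allows *branching*, and their Theorem 5.2 allows *skipping*. It is natural to hope for a common generalization, or at least a good approximation, since all posteriors on a Markov tree are easy to compute.

We rule this out. A skipped branch node becomes a latent variable shared by its subtrees, and such variables can implement secret sharing. We build trees in which a few cheap probes reveal where the good model is, but choosing those probes requires solving SAT.

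### 1.1 Applications and Prior Work

**Cascades with Branches and Skips.** Both features are present when a router may call a specialist without evaluating the general models above it. Optimal policies are known for trees explored without skips (Boodaghians et al., 2020; Yang et al., 2025a,b; Zhang, 2026). Zhang lists relaxed ordering constraints as a direction for future work.

**Correlated Pandora's Box.** Without order constraints, our problem is the search problem of Weitzman (1979) with correlated losses and a fully adaptive benchmark. Chawla et al. (2020) exclude sublinear ratios when the distribution is available only through samples. For a known list of $m$ scenarios, Chawla et al. (2023) give an $O(\log m)$-approximation and record constant-factor hardness. We know of no polynomial lower bound for an explicitly given tree model. For other objectives, Krause and Guestrin (2009) show that exact observation selection is easy on chains and hard on polytrees. Golovin and Krause (2011) prove polynomial hardness for adaptive optimization with unrestricted priors.

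**Borrowed Techniques.** The hidden clause in §3 comes from Papadimitriou and Tsitsiklis (1987). Our locks are inspired by Kilian et al. (1997) and by the use of secret sharing in Hirahara (2022). Their composition follows simulation arguments from query complexity (Gavinsky et al., 2019; Ben-David et al., 2022). Lemma A.1 uses the local list decoder of Sudan et al. (2001). Lemma A.2 is a variant of the moment, Hankel matrix and valuation argument of OpenAI (2026) for the closest vector problem; see also Hair and Sahai (2026). We prove the variant we need and claim no novelty for its method.

### 1.2 Our Results

- **No Approximation with Ordered Skips (§3).** For every fixed $a$, a $2^{n^a}$-approximation is PSPACE-hard. With costs in $[1,W]$, probing everything has ratio $nW$, while ratio $W/n^{\varepsilon}$ is NP-hard.

- **Polynomial Hardness with Free Skips (§4).** If nodes may be probed in any order, a rule that ignores the distribution has ratio $n+1$. Under an assumption weaker than the Exponential Time Hypothesis (ETH), no polynomial-time algorithm has ratio $n^{\rho}$, for some $\rho>0$.

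- **Unit Costs Do Not Help (§5).** Polynomial hardness holds for ordered skips on unit-cost caterpillars. It also holds on a unit-cost line with skips and hidden Markov losses.

The last two results are tight up to the value of the exponent, which we do not determine.

## 2 Problem Formulation

**Notations.** The cascade is a rooted tree with $n$ nodes. Node $v$ has a cost $c_v>0$ and a random loss $\ell_v$ in a finite set $V$ of positive rationals. The trade-off weights $\lambda$ and $1-\lambda$ are absorbed into losses and costs, so our results hold for every fixed rational $\lambda\in(0,1)$. Logarithms are binary.

**Problem 2.1 (Costly Exploration with Skips).** The input lists the costs, the law of the root's loss, and a transition matrix for each edge. Losses are generated from the root down, independently for the children of a node given its loss. A policy adaptively probes a nonempty set $\mathcal O$ of nodes, observes their losses, and pays
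$$\min_{v\in\mathcal O}\ell_v+\sum_{v\in\mathcal O}c_v .$$
The goal is to minimize the expected payment.

**Definition 2.2 (Ordered / Free Skipping).** Under *ordered* skipping, a node may be probed only while none of its descendants has been probed. Under *free* skipping, any node may be probed at any time. The optima are $\mathrm{OPT}_{\rm ord}\ge\mathrm{OPT}_{\rm free}$.

Both optima are attained by deterministic policies. On a line, ordered skipping is the transitive-closure setting of Yang et al. (2025a), with edge costs $c(i,j)=c_j$.

**Assumption 2.3 (No Subexponential Algorithm).** For some $\eta\in(0,1)$, 3SAT on formulas of length $N$ cannot be decided in time $2^{O(N^\eta)}$.

ETH implies this assumption. We state lower bounds for estimating the optimum. In §4 and §5, payments are at least 1 and polynomially bounded, so a policy can be evaluated by sampling. The randomized form of the assumption therefore also excludes efficient policies there.

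**States as Losses.** We describe instances by giving each node at most $k$ *states*, each marked good or bad, and fixing a penalty $H$. State $j$ has loss $j/k$ if good and $H+j$ if bad, much as in Chawla et al. (2023). A loss then reveals its state, and $|V|\le 2k$.

## 3 Warm-Up: Ordered Skipping over a Shallow Tree

### 3.1 Two Baselines

**Lemma 3.1 (Distribution-Free Policies).** Ordered skipping with costs in $[1,W]$ admits an $nW$-approximate policy. Free skipping with arbitrary costs admits an $(n+1)$-approximate policy.

*Proof.* Probing all nodes from the root down pays at most $nW+\min_v\ell_v$, and every policy pays at least $1+\min_v\ell_v$.

For free skipping, let $u$ minimize $c_u+\ell_u$ in the realized instance, with minimum $M$. Every policy pays at least $M$. Probe in order of increasing cost, and stop when the best loss is at most the next cost. Probes up to $u$ cost at most $c_u$ each, and later probes cost less than $\ell_u$ each. The final loss is at most $\ell_u$ if $u$ is probed, and at most $c_u$ otherwise. The total is at most $(n+1)M$. ∎

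### 3.2 Skipping over a Tree: No Approximation

**Theorem 3.2 (Impossibility of Approximation, Ordered Skips).** Fix an integer $a\ge1$ and $\varepsilon\in(0,1)$. On trees of height two with costs in $\{1,W\}$, approximating $\mathrm{OPT}_{\rm ord}$ is

1. PSPACE-hard within $2^{n^a}$, when $W$ is given in binary;
2. NP-hard within $W/n^{\varepsilon}$, when $W=n^a$.

*Proof.* Take a formula $\exists x_1\forall y_1\cdots\exists x_s\forall y_s\,\varphi$, where $\varphi$ has $m$ non-tautological clauses. The root has $3s$ children, called *guards*. Each guard has one child, its *tip*. The tips are $A_{i,0},A_{i,1},B_i$ for $i\in[s]$. Tips cost 1, other nodes cost $W\ge2$, and $H=s^2W^2$.

The root and the guards all hold the same random *scenario*. By default, $A$-tips are blank, $B$-tips show independent fair bits, and all nodes are bad. The scenario modifies this as follows.

- **Clause $C$.** Tip $A_{i,z}$ is good if $x_i=z$ satisfies $C$. If $y_j$ occurs in $C$, then $B_j$ shows the value falsifying that literal.
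- **Both$(i)$.** The guards of $A_{i,0}$ and $A_{i,1}$ are good.
- **Early$(i,j)$, for $i\le j$.** The guard of $B_j$ is good, and $A_{i,0},A_{i,1}$ show an alarm.

There are at most $2s^2$ scenarios of the last two kinds, and they share probability $1/W$ equally. The clauses share the rest equally.

*True formulas.* For $i=1,\dots,s$, choose $x_i$ by a winning strategy, probe $A_{i,x_i}$, and read $y_i$ from $B_i$. Stop at any good node. On an alarm, or after round $s$, probe all available guards instead.

In scenario $C$, the $y$-literals of $C$ are false, so the strategy satisfies an $x$-literal and finds a good tip. In the other scenarios, a good guard is still available when the guards are probed. The expected payment is at most $2s+1+3sW/W=5s+1$.

*False formulas.* Fix a deterministic policy. Simulate it until it stops or is about to break one of three rules:

1. Probe only tips.
2. Never probe both $A_{i,0}$ and $A_{i,1}$.
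3. Probe $B_j$ only after probing some $A_{i,\cdot}$ for every $i\le j$.

Answer a probe of $A_{i,z}$ with blank, and record $x_i=z$. Answer $B_j$ by the universal player's winning strategy, which rules 2 and 3 make possible.

The recorded values extend to a play falsifying some clause $C$. In scenario $C$, the simulated transcript has probability at least $2^{-s}$. So if the policy stops or breaks rule 1, its expected payment is at least $2^{-s}W/(2m)$.

If it breaks rule 2 or 3, the transcript has probability at least $2^{-s}$ in the corresponding scenario Both$(i)$ or Early$(i,j)$. There, the offending probe makes the last good node unavailable. The expected payment is at least $2^{-s}H/(2s^2W)=2^{-s}W/2$.

The gap is thus at least $2^{-s}W/(2m(5s+1))$. Since $n=6s+1$, it exceeds $2^{n^a}$ for a $W$ with polynomially many bits.

For part 2, start from SAT and delete the $B$-tips, their guards and the Early scenarios. The factor $2^{-s}$ disappears. Add constant bad leaves of cost 1 under the root until $n^\varepsilon>2m(5s+1)$, and set $W=n^a$. ∎

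## 4 On Costly Exploration with Free Skips

The preceding proof depends on irrevocable choices. Under free skipping, a policy can try both values of every variable for twice the price. We need a construction in which even polynomially many extra probes are useless.

**Theorem 4.1 (Polynomial Hardness, Free Skips).** Under Assumption 2.3, for every $\varepsilon\in(0,1)$ there is $\rho>0$ such that no polynomial-time algorithm approximates $\mathrm{OPT}_{\rm free}$ within $n^\rho$. This holds even if $|V|\le2^{(\log n)^\varepsilon}$, there are only two distinct costs, and all costs and losses are at most $2n$.

### 4.1 Locks

A lock hides an element $\sigma$ of a prime field $\mathbb F$ in an ordered collection of cells. It draws a hidden *key* $\kappa$ independently of $\sigma$. It then draws the cell values, which lie in $\mathbb F$, from a joint law depending on $(\kappa,\sigma)$. A *reader* is an adaptive randomized algorithm that reads cells and is not told the key.

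**Definition 4.2 (Decoding Cost and Resistance).** A set $S$ of cells *opens* the lock under $\kappa$ if the joint law of its values, given $(\kappa,\sigma)$, depends on $\sigma$.

- The lock has *decoding cost* $h$ if some reader reads cells in increasing order, always outputs $\sigma$, and makes at most $h$ reads in expectation for every $\sigma$.
- The lock has *resistance* $q$ if, for every $\sigma$ and every reader, the set $S$ it reads satisfies $\Pr[S\text{ opens}]\le\mathbb E|S|/q$.

A *tree lock* is generated by a Markov tree whose root holds $\sigma$ and whose leaves, in depth-first order, are the cells. Its *size* is the number of nodes. Its *width* is the largest number of bits in a state.

To *compose* two locks, use each cell of the outer lock as the secret of an independent copy of the inner lock. The new cells are the inner cells, and the new key consists of all the keys.

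**Lemma 4.3 (Composition).** Under composition, decoding costs multiply and resistances multiply. For tree locks, the size is at most the product of the sizes, the height is at most the sum of the heights, and the width is the larger of the widths.

*Proof.* For the tree, identify each outer leaf with an inner root. To decode, run the outer decoder and serve each request with the inner decoder.

Let the resistances be $q_{\rm out}$ and $q_{\rm in}$, and fix $\sigma$ and a reader. Let $S_u$ be the set it reads in copy $u$, and let $S^*=\{u:S_u\text{ opens copy }u\}$. For fixed keys and a fixed set $S$, the law of the values in $S$ depends on the outer cells only through those in $S^*$. So $S$ opens the composition only if $S^*$ opens the outer lock.

Condition on the outer cells and on all copies except $u$. What remains is a reader for copy $u$, so $\Pr[u\in S^*]\le\mathbb E|S_u|/q_{\rm in}$. Summing over $u$ gives $\mathbb E|S^*|\le\mathbb E|S|/q_{\rm in}$.

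Now define a reader for the outer lock. It samples the inner keys and simulates the given reader, drawing each answer from its conditional law given the earlier answers in the same copy. This law does not involve outer cell $u$ until a request opens copy $u$. At that moment it reads cell $u$. The simulation is exact and reads precisely $S^*$. Hence
$$\Pr[S\text{ opens}]\le\frac{\mathbb E|S^*|}{q_{\rm out}}\le\frac{\mathbb E|S|}{q_{\rm out}\,q_{\rm in}}.\qquad∎$$

The main construction is a lock whose width is much smaller than the formula it encodes. Its key selects one small test of the formula, and only the cells involved in that test depend on the secret. The proof is in Appendix A.

**Lemma 4.4 (A Narrow Lock for SAT).** For every $\gamma\in(0,1)$ there are $\delta,D>0$ with the following property. From a 3CNF formula of sufficiently large length $N$, one can compute in time $2^{O(N^\gamma)}$ a tree lock and positive integers $h,q$ such that:

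- $|\mathbb F|\le N$ and $N^\delta h\le q\le N^D$;
- the size is at most $N^D$, the height at most $D\log N$, and the width at most $N^\gamma$;
- if the formula is satisfiable, the lock has decoding cost $h$;
- otherwise, the lock has resistance $q$.

### 4.2 Provable Hardness

One lock has far more states than nodes. Composition corrects this imbalance: it raises the size and the gap to the same power while leaving the width unchanged.

*Proof of Theorem 4.1.* Let $\gamma=\varepsilon\eta/3$, $t=\lceil N^{2\eta/3}\rceil$, $Q=q^t$ and $r=\lceil\log_{|\mathbb F|}Q\rceil$. Form the $t$-fold composition of the lock of Lemma 4.4.

*The instance.* Take a complete $|\mathbb F|$-ary tree of depth $r$, and call its leaves *targets*. Every node holds a flag, and every internal node also holds an independent uniform digit in $\mathbb F$. The root is flagged. A child is flagged exactly when its parent is flagged and the parent's digit names it. The flagged target is the only good node, and it is uniform among at least $Q$ targets.

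To each internal node attach, as its first child, a copy of the composed lock whose secret is that node's digit. In the resulting tree, leaves cost 1, other nodes cost $Q$, and $H=Q$.

We have $Q\le n\le N^{O(t)}$ and $\log|V|=O(N^\gamma)$. Since $(\log n)^\varepsilon\ge t^\varepsilon\ge N^{2\gamma}$ for large $N$, the stated bounds on $V$, costs and losses hold. The construction takes time $2^{O(t\log N)}$.

*Satisfiable formulas.* Decode the root's digit, move to the child it names, and repeat until the good target is reached. This policy probes only leaves, in depth-first order. It pays at most $rh^t+2$ in expectation.

*Unsatisfiable formulas.* Let a deterministic policy have expected payment $P$. Truncate it just before it probes a non-leaf or exceeds $Q/4$ probes. Whenever the original payment is at most $Q/4$, the truncated policy probes the good target. By Markov's inequality, this happens with probability at least $1-4P/Q$.

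Each attached lock has resistance $Q$. Apply this to each lock, conditioning on the digits and the other locks, and sum. The truncated policy opens some lock with probability at most $P/Q$.

Next, fix all keys. Until a lock is opened or the good target is probed, the answers can be generated without knowing the digits. Doing so yields a list of at most $Q/4$ targets that is independent of the good one. So the probability of probing the good target without opening a lock is at most $1/4$.

Together these give $1-4P/Q\le P/Q+1/4$, and therefore
$$P\ge 3Q/20>Q/7.\tag{1}$$

The gap is at least $N^{\delta t}/O(t\log N)=n^{\Omega(1)}$. For small $\rho$, an $n^\rho$-approximation would decide 3SAT in time $2^{O(t\log N)}\le2^{O(N^\eta)}$. ∎

## 5 Extension: Hardness under Unit Costs

So far, high costs have kept the internal nodes hidden. We now remove them. In this section, polynomial time means polynomial in the numbers of nodes and states.

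### 5.1 Transitive Closure of a Hidden Markov Line

In a layered network, the activations form a Markov chain. The exit losses are functions of the activations and need not be Markov themselves. This difference separates exact optimization from polynomial hardness.

**Theorem 5.1 (Hardness of Skipped Inference with Hidden States).** Consider $n$ unit-cost exits on a line, where the $j$th loss is a function of the $j$th state of an explicitly given hidden Markov chain. Under Assumption 2.3, for every $\varepsilon\in(0,1)$ there is $\rho>0$ such that, under either skipping rule, no polynomial-time algorithm has ratio

1. $n^\rho$ on chains with at most $2^{(\log n)^{1+\varepsilon}}$ states, or
2. $2^{(\log n)^{1-\varepsilon}}$ on chains with at most $n$ states.

*Proof.* Let the exits be the leaves of the tree in §4.2, in depth-first order. Let $Y_j$ list the states on the path from the root to leaf $j$. Then $Y_{j+1}$ keeps a prefix of $Y_j$ and extends it through nodes not seen before, so $(Y_j)$ is a Markov chain.

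The tree has height $O(t\log N)$, so each $Y_j$ has $O(tN^\gamma\log N)$ bits. This quantity is $o(N^\eta)$, so the reduction is fast enough. It is also $o((\log n)^{1+\varepsilon})$, because $\log n\ge\log Q\ge\delta t\log N$ and $t^\varepsilon\ge N^{2\gamma}$.

The policy for satisfiable formulas reads the exits in order, and (1) applies to every policy. This proves part 1.

For part 2, pad with constant bad exits to length $n'=\lceil2^{(\log n)^{1+\varepsilon}}\rceil$. Since $1/(1+\varepsilon)>1-\varepsilon$, the gap $n^\rho$ eventually exceeds $2^{(\log n')^{1-\varepsilon}}$. ∎

### 5.2 Directed Caterpillar

A *caterpillar* is a directed line, the *backbone*, with at most one leaf attached to each node. Here every node reveals its state at unit cost. The order constraint alone will keep the relevant backbone nodes hidden.

**Theorem 5.2 (Hardness with Unit Costs).** Both bounds of Theorem 5.1 hold for $\mathrm{OPT}_{\rm ord}$ on unit-cost Markov caterpillars, with $|V|$ in place of the number of states.

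*Proof.* Form a *segment* with one backbone node for each $Y_j$, and attach exit $j$ to that node. Put $Q$ segments in series, followed by one final backbone node.

A uniformly random segment $i^*$ is *live* and carries the chain and its exits. Earlier backbone nodes are blank, and later ones show $i^*$. Leaves outside the live segment are blank. The only good node is the live segment's flagged target, and $H=Q$. This is a Markov tree: if all earlier segments are blank, segment $i$ becomes live with probability $1/(Q-i+1)$.

If the formula is satisfiable, probe the final node to learn $i^*$. All attached leaves remain available, so the expected payment is at most $rh^t+3$.

Otherwise, fix a deterministic policy. Consider the probes it makes when all answers are blank, up to a limit of $\lfloor Q/4\rfloor$. With probability at least $3/4$, segment $i^*$ contains none of them. For such an $i^*$, the run follows this sequence until one of three events occurs, and $i^*$ determines which:

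- The policy stops, and pays at least $Q$.
- It exceeds $Q/4$ probes.
- It probes a backbone node beyond the live segment.

In the last case, the whole live backbone becomes unavailable. Nodes outside the live segment are bad and are determined by $i^*$. The policy therefore faces the leaves of the instance in §4.2, and the proof of (1) gives an expected payment of at least $Q/7$.

Hence $\mathrm{OPT}_{\rm ord}\ge3Q/28$. There are $N^{O(t)}$ nodes and only $Q+1$ new states, so the parameter estimates and the padding go through as in Theorem 5.1. ∎

## 6 Conclusion

Recall makes Markovian cascades tractable when they branch or when they skip, but not when they do both. With ordered skips, the approximation ratio must grow essentially linearly in the spread of costs. With free skips, or with ordered skips and unit costs, the best ratio is polynomial in $n$. The exact exponent and the case of a constant number of loss values remain open.

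## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- S. Ben-David, E. Blais, M. Göös, G. Maystre. Randomised composition and small-bias minimax. *FOCS*, 2022.
- S. Boodaghians, F. Fusco, P. Lazos, S. Leonardi. Pandora's box problem with order constraints. *EC*, 2020.
- S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos, R. Zhang. Pandora's box with correlations: learning and approximation. *FOCS*, 2020.
- S. Chawla, E. Gergatsouli, J. McMahan, C. Tzamos. Approximating Pandora's box with correlations. *APPROX*, 2023.
- D. Gavinsky, T. Lee, M. Santha, S. Sanyal. A composition theorem for randomized query complexity via max-conflict complexity. *ICALP*, 2019.
- D. Golovin, A. Krause. Adaptive submodularity: theory and applications in active learning and stochastic optimization. *JAIR*, 2011.
- I. M. Hair, A. Sahai. Polynomial-factor deterministic NP-hardness for SVP in every $\ell_p$ norm with $p>2$. arXiv:2608.14529, 2026.
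- S. Hirahara. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.
- R. Impagliazzo, D. Zuckerman. How to recycle random bits. *FOCS*, 1989.
- J. Kilian, E. Petrank, G. Tardos. Probabilistically checkable proofs with zero knowledge. *STOC*, 1997.
- A. Krause, C. Guestrin. Optimal value of information in graphical models. *JAIR*, 2009.
- OpenAI. Preprint chapter on polynomial-factor hardness of the closest vector problem, 2026.
- C. Papadimitriou, J. Tsitsiklis. The complexity of Markov decision processes. *Math. Oper. Res.*, 1987.
- M. Sudan, L. Trevisan, S. Vadhan. Pseudorandom generators without the XOR lemma. *JCSS*, 2001.
- M. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.
- Y. Yang, R. Zhang, J. Morgenstern, H. Xu. T-Tamer: provably taming trade-offs in ML serving. arXiv:2509.22992, 2025a.
- Y. Yang, R. Zhang, J. Morgenstern, H. Xu. Markovian Pandora's box. arXiv:2502.00228, 2025b.
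- Y. Zhang. Nested search. arXiv:2602.03720, 2026.

## Appendix

## A More Details from the Lock Construction

We prove Lemma 4.4 in three steps. We split the formula into small tests that stay sound when each variable may take many values. We then encode each test by linear equations, and finally hide the choice of test in the key. Throughout, $N$ is sufficiently large.

### A.1 Small Tests That Resist Lists

We use the PCP theorem (Arora et al., 1998) with error reduction by expander walks (Impagliazzo and Zuckerman, 1989), in the following form. A 3CNF formula of length $N$ can be mapped in polynomial time to $N^{O(1)}$ *checks* on $N^{O(1)}$ bits. Each check is a conjunction of $O(\log N)$ clauses of width three. If the formula is satisfiable, some assignment passes all checks. Otherwise, every assignment passes at most a $1/N$ fraction.

**Lemma A.1 (List Soundness).** Fix $\theta\in(0,1)$. Let $p\in[N^\theta,2N^\theta]$ be prime, and let $L=\lfloor p^{1/16}\rfloor$. In polynomial time one can construct a set $\mathcal B$ of $\mathbb F_p$-valued variables and a family $\mathcal T$ of tests with the following properties.

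- Each test reads at least one variable and is a Boolean circuit of size $p^{O(1)}$. The exponent does not depend on $\theta$.
- If the formula is satisfiable, some assignment passes every test.
- Otherwise, for any lists $U_v\subseteq\mathbb F_p$ of average size at most $L$, at most a $1/L$ fraction of the tests accept some choice of values from the lists.

*Proof.* Choose $I\subseteq\mathbb F_p$ of size $\lceil p^{1/3}\rceil$. Identify the bits with distinct points of $I^d$, for a large enough constant $d$. Let $\mathcal B=\mathbb F_p^d$ and $\Delta=d|I|\le\sqrt p$.

There is one test for each check $\chi$ and each $b\in\mathcal B$. It verifies that the values at the positions of $\chi$ are bits passing $\chi$. For each such position $a$, it also verifies that the values at $a+T(b-a)$, for $T\in\mathbb F_p$, agree with a polynomial in $T$ of degree at most $\Delta$. An assignment passing all checks extends to a polynomial of total degree at most $\Delta$, which passes all tests.

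For soundness, let $\mathcal G(a,z)$ be the set of polynomials $f$ of degree at most $\Delta$ with $f(T)\in U_{a+Tz}$ for all $T\ne0$. Call $(a,b)$ *ambiguous* if two members of $\mathcal G(a,b-a)$ agree at $T=1$.

Fix $a$. Sample a uniform $b$ as $a+T_0z$, with $z$ uniform and $T_0$ uniform and nonzero. Ambiguity then means that two members of $\mathcal G(a,z)$ agree at $T_0$. There are two cases.

- Suppose $|\mathcal G(a,z)|\ge L^3$. Over $T\neq0$, the graphs of $L^3$ members cover at least $L^3(p-1)-L^6\Delta/2\ge L^3(p-1)/2$ points. Since $\mathbb E_z\sum_{T\ne0}|U_{a+Tz}|\le L(p-1)$, this case has probability at most $2/L^2$.
- Otherwise, two members agree at $T_0$ with probability at most $L^6\Delta/p\le1/L^2$.

So a random test involves an ambiguous pair with probability $O(\log N)/L^2$.

For $y\in U_b$, define an assignment $\pi_{b,y}$ of the bits. If exactly one $f\in\mathcal G(a,b-a)$ has $f(1)=y$, and $f(0)$ is a bit, set $\pi_{b,y}(a)=f(0)$. Otherwise set $\pi_{b,y}(a)=0$.

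If test $(\chi,b)$ has no ambiguous pair and accepts values from the lists, then $\pi_{b,y}$ passes $\chi$ for some $y\in U_b$. These assignments do not depend on $\chi$, so this has probability at most $\mathbb E|U_b|/N\le L/N$. The total is $O(\log N)/L^2+L/N\le1/L$. ∎

### A.2 Sparse Combinations of Solutions

Write each test as a constraint system. Its variables are the test's inputs, called *ports*, together with their bits and the gate values. Each constraint $C$ lists the allowed tuples $\beta$ on at most three variables. Each port $v$ has a unary constraint $C_v$ allowing $\{0,\dots,p-1\}$. The solutions correspond to the accepted inputs.

Let $m=p^{O(1)}$, with $m\ge p$, bound the numbers of variables and constraints in every system. Put
$$K=2Lm,\qquad J=mK^2+2K,\qquad \omega=2mJ.$$
Choose a prime field with $2\omega\le|\mathbb F|\le4\omega$, and regard all values as elements of $\mathbb F$. Name the variables of a system by elements of $\{1,\dots,m\}$, and let $\Omega=\{m+1,\dots,m+\omega\}$.

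An *array* is an element of $\mathbb F^{\Omega\times\{0,\dots,J\}}$. Let $e_{\xi,y}$ be the array with row $\xi$ equal to $(1,y,\dots,y^J)$ and all other rows zero. For a solution $a$, fix a polynomial $f_a$ of degree less than $m$ with $f_a(i)=a_i$ for every variable $i$. Define
$$\mu(a)=\sum_{\xi\in\Omega}e_{\xi,f_a(\xi)}.$$

**Lemma A.2 (Recovering a Solution).** Give each solution $a$ a coefficient $x_a\in\mathbb F$, and set
$$\mu_*=\sum_a x_a\mu(a),\qquad \mu_{C,\beta}=\sum_{a:\,a|_C=\beta}x_a\mu(a).$$
Suppose that some $E\subseteq\Omega\times\mathbb F$ with $|E|\le Lm\omega$ satisfies $\mu_{C,\beta}\in\operatorname{span}\{e_{\xi,y}:(\xi,y)\in E\}$ for all $C,\beta$. If some $\mu_{C,\beta}$ is nonzero, then $\mu_*\ne0$, and there is a solution $b$ with $\mu_{C,b|_C}\ne0$ for every $C$.

*Proof.* Let $\mathbb K=\mathbb F(X)$. To each of these arrays associate the $\mathbb K$-linear functional
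$$\Lambda(P)=\sum_a x_aP(f_a),\qquad P\in\mathbb K[Y],$$
where $a$ ranges over the same solutions as in the array. For $j\le J$, the value $\Lambda(Y^j)$ is a polynomial in $X$ of degree at most $mJ=\omega/2$. Its values on $\Omega$ form column $j$ of the array. So the array is zero exactly when $\Lambda$ vanishes on all polynomials of degree at most $J$. Since $\mu_*=\sum_\beta\mu_{C,\beta}$, the span hypothesis also holds for $\mu_*$.

**Step 1: a common annihilator.** Since $(K+1)\omega/2>|E|$, there is a nonzero $A\in\mathbb F[X,Y]$ vanishing on $E$, with $\deg_XA<\omega/2$ and $\deg_YA\le K$.

For $j\le J-\deg_YA$, the polynomial $\Lambda(AY^j)$ has degree less than $\omega$. Its value at $\xi\in\Omega$ is a linear combination of the numbers $A(\xi,y)y^j$ with $(\xi,y)\in E$, all of which vanish. Hence $\Lambda(AY^j)=0$. It follows that $\bar\Lambda(P):=\Lambda(P\bmod A)$ agrees with $\Lambda$ in degrees up to $J$.

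Let $A_\Lambda$ be the monic generator of the ideal $\{P:\bar\Lambda(PP')=0\text{ for all }P'\}$. It divides $A$. Call its roots in the algebraic closure $\overline{\mathbb K}$ the *roots of the array*. An array is nonzero exactly when it has a root. A root of a sum or difference is a root of one of the terms, because $A_{\Lambda\pm\Lambda'}$ divides $A_\Lambda A_{\Lambda'}$.

**Step 2: a root determines its tuple.** For each variable $i$, fix a valuation $\nu_i$ on $\overline{\mathbb K}$ extending the order of vanishing at $X=i$. We claim that every root $\alpha$ of $\mu_{C,\beta}$ satisfies
$$\nu_i(\alpha-\beta_i)>0\quad\text{for every variable }i\text{ of }C.\tag{2}$$

Let $\Lambda$ be the functional of $\mu_{C,\beta}$, and let $G=(Y-\beta_i)/(X-i)$. Every solution in the sum has $f_a(i)=\beta_i$. So for $j\le J$, the value $\bar\Lambda(G^j)$ is a polynomial in $X$ of degree at most $mj$.

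Let $r=\deg A_\Lambda\le K$, and define $\Gamma_s=(\bar\Lambda(G^{s+j+j'}))_{0\le j,j'<r}$. The form $(P,P')\mapsto\bar\Lambda(PP')$ is nondegenerate on $\mathbb K[Y]/(A_\Lambda)$, and $1,G,\dots,G^{r-1}$ is a basis. Thus $\det\Gamma_0$ is a nonzero polynomial of degree at most $mr(r-1)<mK^2$.

Let $M$ be the matrix of multiplication by $G$ in this basis. Then $\Gamma_s=\Gamma_0M^s$, and $G(\alpha)$ is an eigenvalue of $M$. Take $s=mK^2$. Since $s+2r-2\le J$, the matrix
$$(\det\Gamma_0)M^s=\operatorname{adj}(\Gamma_0)\,\Gamma_s$$
has entries in $\mathbb F[X]$. Its eigenvalue $(\det\Gamma_0)G(\alpha)^s$ is therefore integral over $\mathbb F[X]$ and has nonnegative valuation. Hence $s\,\nu_i(G(\alpha))\ge-\nu_i(\det\Gamma_0)>-s$, which is (2).

**Step 3: assembling the solution.** For given $\alpha$ and $i$, at most one constant $\beta_i\in\mathbb F$ satisfies (2). Take a root $\alpha$ of a nonzero $\mu_{C,\beta}$. It is not a root of $\mu_{C,\beta'}$ for any $\beta'\ne\beta$. Since $\mu_{C,\beta}=\mu_*-\sum_{\beta'\ne\beta}\mu_{C,\beta'}$, it is a root of $\mu_*$. So $\mu_*\ne0$.

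For every constraint $C'$ we have $\mu_*=\sum_{\beta'}\mu_{C',\beta'}$, so $\alpha$ is a root of some $\mu_{C',\beta'}$. By (2), these allowed tuples agree on shared variables. Together they form the required solution $b$. ∎

### A.3 Proof of Correctness and Complexity

We now prove Lemma 4.4. Put
$$g=\omega(J+1),\qquad h_0=m\omega,\qquad R=g\,h_0\,|\mathcal T|\,|\mathcal B|.$$
Let $\mathrm{Enc}:\mathbb F^g\to\mathbb F^{4g}$ encode arrays by the product of two Reed–Solomon codes of rate $1/2$. This map is linear, and every nonzero array has an encoding with at least $g$ nonzero coordinates.

**Construction.** A *vault* stores a vector in $\mathbb F^{4g}$, and its cells are the coordinates. A *layer* has three kinds of components.

- There are $g|\mathcal B|$ *workspaces* for each test. A workspace stores an array $P_{C,\beta}$ for every constraint and allowed tuple of its test. Its cells are the values $\langle P_{C,\beta},e_{\xi,y}\rangle$, for $(\xi,y)\in\Omega\times\mathbb F$.
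- There are $h_0|\mathcal T|$ *banks*. A bank has one vault $z_{v,y}$ for each $(v,y)\in\mathcal B\times\mathbb F_p$.
- There are $h_0|\mathcal T||\mathcal B|$ further vaults, called *tolls*.

The key consists of a workspace, a bank and a toll $z_*$, chosen independently and uniformly. All stored data are uniform, subject to the following equations on these three components. For every solution $a$ of the chosen workspace's test,
$$\sum_C\langle P_{C,a|_C},\mu(a)\rangle+\sum_{\text{ports }v}\langle z_{v,a_v},\mathrm{Enc}\,\mu(a)\rangle+\langle z_*,\mathrm{Enc}\,\mu(a)\rangle=\sigma.\tag{3}$$
These equations are solvable. Fix one $C$ and one $\xi$, put $\sigma$ in entry $(\xi,0)$ of every $P_{C,\beta}$, and set everything else to zero.

The lock has $u+1$ layers, where $u=\lceil\log(L\cdot\#\text{keys})\rceil=O(\log N)$. They share one key and are otherwise independent. The right side of (3) is $\sigma$ in the first layer and $0$ in the others. After the layers come $LR$ *backup* cells, uniform subject to having sum $\sigma$. Set
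$$h=(9u+10)R,\qquad q=\lfloor LR/8\rfloor.$$

**Complexity.** The root holds $\sigma$ and has two children.

The first child holds the key and, for all layers, the data of the chosen workspace, the chosen toll, and the chosen bank's vaults at the test's ports. It has one child for every workspace and vault. That child holds the component's data in all layers, copied from its parent if stored there and drawn uniformly otherwise. Its children are the component's cells.

The second child is the root of a balanced binary tree generating the backup. Each internal node holds a uniform pair summing to the value it receives, and passes one summand to each child.

The size is $N^{O(1)}$ and the height is $O(\log N)$. The width is $O(um|\mathbb F|^3g\log|\mathbb F|)=p^{O(1)}$, with an exponent independent of $\theta$. Choose $\theta$ small enough that the width and $|\mathbb F|$ are at most $N^\gamma$. Enumerating states and solutions gives all transition matrices in time $2^{O(N^\gamma)}$. Finally, $q=N^{O(1)}$ and $q/h\ge N^{\theta/20}$.

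**Satisfiable formulas.** Fix an assignment passing all tests, and extend it to a solution $a$ of each test. In every layer, read all tolls and all bank vaults named by the assignment. In every workspace, read the cells $\langle P_{C,a|_C},e_{\xi,f_a(\xi)}\rangle$ for all $C$ and $\xi$. This takes at most $4R+4R+R$ nonadaptive reads per layer, and it evaluates the left side of (3) for every candidate key.

The true key gives $(\sigma,0,\dots,0)$. Any other candidate involves an unconstrained component with a nonzero coefficient, so its last $u$ values are independent and uniform. With probability at least $1-1/L$, only the true key ends in $u$ zeros, and the reader outputs its first value. If several candidates do, the reader sums the backup instead. The output is always correct, and the expected number of reads is at most $9(u+1)R+R=h$.

**Unsatisfiable formulas.** Fix a set $S$ of cells. Count a position as read if it is read in any layer. Call a vault *entered* if at least $g$ of its positions are read. Each bank defines lists $U_v=\{y:z_{v,y}\text{ is entered}\}$. Say that $S$ *exposes* a key if one of the following holds:

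1. More than $Lh_0$ positions of the key's workspace are read.
2. The key's toll is entered, and its test accepts some values from its bank's lists.
3. $S$ contains the whole backup.

For a uniform key, conditions 1 and 3 each have probability at most $|S|/(LR)$. A bank with average list size above $L$ contains more than $gL|\mathcal B|$ read positions, so such banks form a fraction at most $|S|/(LR)$. Entered tolls form a fraction at most $|S|/R$. For every other bank, Lemma A.1 and the independence of the key's components bound the probability of condition 2 by $|S|/(LR)$. Hence
$$\Pr_\kappa[S\text{ exposes }\kappa]\le|S|/q_0,\qquad q_0=LR/4.\tag{4}$$

Let the *ideal* law be the one in which all stored data and backup cells are independent and uniform. We claim that if $S$ does not expose $\kappa$, then its values have the ideal law given $(\kappa,\sigma)$. In particular, $S$ does not open the lock.

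To prove this, view the cells of one layer as linear forms in the stored data. Suppose some combination of the left sides of (3), with coefficients $x_a$, is a nonzero form in the span of the cells read. Its coefficient is

- $\mu_{C,\beta}$ on the array $P_{C,\beta}$;
- $\mathrm{Enc}\,\mu_{C_v,y}$ on the vault $z_{v,y}$, for each port $v$;
- $\mathrm{Enc}\,\mu_*$ on the toll $z_*$.

Some $\mu_{C,\beta}$ must then be nonzero. Since condition 1 fails, Lemma A.2 applies, with $E$ the set of pairs $(\xi,y)$ read in the workspace. It gives $\mu_*\ne0$ and a solution $b$ with $\mu_{C_v,b_v}\ne0$ at every port. By the distance of $\mathrm{Enc}$, the toll and all the vaults $z_{v,b_v}$ are entered. This is condition 2, a contradiction.

So the span of the cells read meets the span of the left sides of (3) only in zero. Under uniform data these two families of forms are independent, and conditioning on (3) does not change the law of the cells read. The layers and the backup are independent given $(\kappa,\sigma)$, and any proper subset of the backup is uniform. This proves the claim.

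It remains to handle adaptivity. Fix $\sigma$ and a reader, which by averaging we may take to be deterministic. Let it stop on impossible histories. Run it on ideal cells, independently of the key, and let $\tau$ be its number of reads.

By the claim, for each key, every transcript that does not expose it has the same probability in the real and ideal runs. Apply this first to complete transcripts, and then to the first $j$ reads of runs that continue past read $j$. With (4), we obtain
$$\Pr_{\rm real}[S\text{ opens}]\le\mathbb E_{\rm ideal}\min\{1,\tau/q_0\},$$
$$\mathbb E_{\rm real}|S|\ \ge\ \mathbb E_{\rm ideal}\sum_{j=0}^{\tau-1}\Big(1-\frac j{q_0}\Big)_+\ \ge\ \frac12\,\mathbb E_{\rm ideal}\min\{\tau,q_0\}.$$
Therefore $\Pr[S\text{ opens}]\le2\,\mathbb E|S|/q_0\le\mathbb E|S|/q$, and the lock has resistance $q$. ∎
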